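# Tilted pettiest components analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peeling the leading principal components looks like the best way to obtain a box of small variance. We show that it is not. For a normal vector with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the largest total variance that can be removed by peeling $k$ orthogonal directions, while retaining probability $\beta$, is
$$\max_{i\le k}\lambda_i\log(ei)+\Big(\sum_{i\le\log^2(eh)}\lambda_i^2\Big)^{1/2}$$
up to constants that depend only on $\beta$. Here $h$ is the largest $j\le k$ such that at least $j$ eigenvalues are at most $\lambda_1/j$. Principal components attain only the first term, and their worst-case loss is a factor $(1+o(1))\log k/(2\log\log k)$. The second term is attained by slightly tilting the pettiest components. When $d\ge2k$, a single box removes the optimal order of variance and has asymptotically the smallest geometric mean side.

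## I. Introduction

Principal components solve so many variance problems that one expects them to be at least nearly optimal for the next one. Sometimes this holds even for nonlinear problems: for approximating a normal vector by its largest coordinates, the eigenbasis is optimal up to a universal constant [3].

Liu, Díaz-Pachón and Rao [1] recently raised such a problem in bump hunting. They peel the tails of $k$ orthogonal coordinates and measure the variance preserved in the remaining box. They propose two opposite strategies: peel the leading components to minimize variance, or peel the *pettiest* components (those of smallest variance) to minimize volume. They interpret this opposition as a No Free Lunch phenomenon.

However, the Patient Rule Induction Method (PRIM) [2] constrains only the probability of the box, and the data can be rotated arbitrarily before peeling. This suggests a question. *How much variance can the best box of a given probability remove, and how much is lost by aligning it with the principal components?*

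We answer it for normal vectors. Theorem 1 gives the order of the optimum for every spectrum, every dimension and every $k$. The answer depends on both ends of the spectrum, so appending coordinates of negligible variance can increase the removable variance by an unbounded factor. Theorem 2 finds the worst-case loss of principal components with its sharp constant. Proposition 3 shows that the minimization claim in [1, Theorem 1] fails already in dimension four.

The good boxes come from two algorithms that start at the pettiest components and tilt a few of them toward the leading ones. Since these boxes are also small, Theorem 4 shows that the conflict between variance and volume largely disappears outside the eigenbasis.

## II. Theoretical justification

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $v_1,\dots,v_d$. Write $\mu_i=\lambda_{d+1-i}$ and $\bar v_i=v_{d+1-i}$ for the $i$th pettiest eigenvalue and eigenvector. A prime denotes transposition.

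For $k\le d$, a *$k$-box* is a set
$$\mathsf B=\{x:\ u_i'x\in\mathsf T_i\text{ for all }i\le k\},$$
where the axes $u_1,\dots,u_k$ are orthonormal and the $\mathsf T_i$ are closed intervals. The intervals need not be centered or bounded, so a box with fewer axes is also a $k$-box. Its volume $\mathrm{Vol}(\mathsf B)$ is the product of the lengths $|\mathsf T_i|$. The box is *principal* if its axes are eigenvectors of $\Sigma$.

The preserved covariance is $\Sigma_{\mathsf B}=\mathrm{Cov}(X\mid X\in\mathsf B)$. Minimizing its trace is the same as maximizing the *removed variance*
$$\Delta(\mathsf B)=\mathrm{Tr}\,\Sigma-\mathrm{Tr}\,\Sigma_{\mathsf B}.$$
Fix $\beta\in(0,1)$. Let $\Delta_k$ be the supremum of $\Delta(\mathsf B)$ over all $k$-boxes with $\mathbf P(X\in\mathsf B)\ge\beta$. Let $\Delta_k^{\rm pc}$ be the same supremum over principal boxes, with the components and the intervals chosen freely.

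Throughout, $c$, $C$ and $C_0$ are positive constants that depend only on $\beta$, and $a\asymp b$ means $cb\le a\le Cb$.

Define the *pettiness index*
$$h=\max\{j\le k:\ \mu_j\le\lambda_1/j\},$$
and put
$$m=\min\{d,\lfloor\log^2(eh)\rfloor\},\qquad A=\max_{i\le k}\lambda_i\log(ei),\qquad F=\Big(\sum_{i\le m}\lambda_i^2\Big)^{1/2}.\tag{1}$$

### A. Optimizing the removed variance

**Theorem 1.** *For all $k\le d$ and all $\Sigma$,*
$$\Delta_k^{\rm pc}\asymp A,\qquad \Delta_k\asymp A+F.$$
*The same holds for the objective $\|\Sigma\|_{\rm F}^2-\|\Sigma_{\mathsf B}\|_{\rm F}^2$, with $\lambda_i^2$ in place of $\lambda_i$ in $A$ and $F$, and with $h$ unchanged.*

Since $F\le A\log(eh)$ and $h\le\lambda_1/\lambda_d$, principal components are optimal up to a constant when the condition number is bounded. In general they are not.

**Theorem 2.** *For every fixed $\beta\in(0,1)$, as $k\to\infty$,*
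$$\sup_{d\ge k,\ \Sigma}\ \frac{\Delta_k}{\Delta_k^{\rm pc}}=(1+o(1))\,\frac{\log k}{2\log\log k}.$$

In [1], the marginal probability of each $\mathsf T_i$ is fixed at $1-\alpha$. Theorem 1 of that paper states that the leading components then minimize the preserved total variance over all rotations. For normal vectors, this is correct among subsets of the eigenbasis. The extension to other rotations treats the preserved covariance as diagonal in the rotated frame, and its conclusion is false.

**Proposition 3.** *Let $d\ge4$, $\alpha\in(0,1)$ and $\Sigma=\mathrm{diag}(1,1,\varepsilon,\dots,\varepsilon)$. For small $\varepsilon>0$, there are four orthonormal axes whose central $(1-\alpha)$-inter-quantile box preserves strictly less total variance than that of the four leading components.*

The mechanism behind these results is the following. A ball in the leading subspace removes much more variance than a cube, but imitating a ball takes many more faces than that subspace has dimensions. The pettiest components supply the room to make the normals of those faces orthogonal, and they add almost no noise. The index $h$ measures how many faces can be accommodated in this way.

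The closest results outside bump hunting concern $\Sigma=I$. For a symmetric convex set, the removed variance is then a normalization of the total convex influence of De, Nadimpalli and Servedio [4]. They proved that this influence is $O(\log k)$ for $k$ faces, and that approximating an $m$-dimensional ball takes $2^{\Theta(\sqrt m)}$ faces [5]. Related recent bounds allow arbitrary marginal variances [6] or replace the number of faces by a Gaussian width [7]. For our problem, bounds of this type give $O(\lambda_1\log(ek))$. They detect neither the decay of the spectrum nor the orthogonality of the axes, and Theorem 1 determines the effect of both.

The proofs are in the Appendices. They use two devices of Nazarov: random polytopes [8], and disjoint prisms over the facets (see [9]).

## III. Algorithms

Friedman and Fisher's PRIM removes thin slices from a box until its probability reaches $\beta$ [2]. Dazard and Rao combined it with sparse principal components [11]. Díaz-Pachón, Dazard and Rao then observed that, for normal data, all tails can be peeled at once, which gives fastPRIM [12]. Liu et al. showed that the pettiest components minimize the volume [13], and [1] added the variance objective. The algorithms of [1], [12] and [13] all return principal boxes.

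The two algorithms below keep the single peeling step but change the axes. Let $p(x)$ be the standard normal probability of $[-x,x]$, and assume $d\ge2k$.

> **Algorithm 1: FastPRIM with paired tilts**
>
> 1. Choose $j\le k$ maximizing $\lambda_j\log(ej)$, and set $n=\lceil\sqrt j\,\rceil$.
> 2. For $i\le n$, set $u_i=(\sqrt{\lambda_i}\,\bar v_i+\sqrt{\mu_i}\,v_i)/\sqrt{\lambda_i+\mu_i}$, and keep the central interval of probability $\beta^{1/(2n)}$.
> 3. For $n<i\le k$, set $u_i=\bar v_i$, and keep the central interval of probability $\beta^{1/(2k)}$.

> **Algorithm 2: FastPRIM with random tilts**
>
> 1. Set $S=\lambda_1+\dots+\lambda_m$, $n=\lfloor e^{S/(4F)}\rfloor$ and $\kappa=\frac13\log(1/\beta)$.
> 2. Draw independent standard normal vectors $g_1,\dots,g_n$ in $\mathrm{span}(v_1,\dots,v_m)$, and set $t_i=\sqrt{n\mu_i/S}\;g_i$.
> 3. Factor $I_n-(t_i't_j)_{i,j}=R'R$ with $R$ upper triangular, and set $u_i=t_i+\sum_{j\le i}R_{ji}\bar v_j$ for $i\le n$.
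> 4. For $i\le n$, keep $|u_i'x|\le q\sqrt{n\mu_i}$, where $1-p(q)=\kappa/n$.
> 5. For $n<i\le k$, set $u_i=\bar v_i$, and keep the central interval of probability $\beta^{1/(2k)}$.

Step 3 of Algorithm 2 is a Naimark dilation: it completes the short vectors $t_i$ to an orthonormal system. Algorithm 1 always removes variance at least $cA$. When $F\ge C_0\lambda_1$, with probability at least $1/2$, Algorithm 2 is well defined, retains probability at least $\beta$, and removes variance at least $cF$.

## IV. A free lunch

Each strategy of [1] can be arbitrarily bad for the objective of the other. Peeling the pettiest components leaves the leading variances untouched. Peeling the leading ones multiplies the geometric mean side by $\prod_{i\le k}(\lambda_i/\mu_i)^{1/(2k)}$. Tilted boxes avoid both losses.

Let $V_k$ be the smallest volume of a $k$-box of probability at least $\beta$.

**Theorem 4.** *If $d\ge2k$, then for every $\Sigma$ there is a centered $k$-box $\mathsf B$ of probability at least $\beta$ such that*
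$$\Delta(\mathsf B)\ge c\,\Delta_k\qquad\text{and}\qquad \mathrm{Vol}(\mathsf B)^{1/k}\le\Big(1+\frac C{\log(ek)}\Big)V_k^{1/k}.$$
*Algorithm 1 returns such a box if $F<C_0A$. Otherwise Algorithm 2 does, with probability at least $1/2$.*

This is consistent with the No Free Lunch proposition of [1], which averages over all objectives on subsets of the eigenbasis. Theorem 4 concerns the two objectives that motivated that proposition. By Theorem 2, no rule confined to the eigenbasis can satisfy even its first inequality.

## V. Examples

**Spiked spectra.** Let $r$ eigenvalues equal $\theta\ge1$ and the rest equal $1$, with $r\le k\le d-r$. Then $h=\min\{k,\lfloor\theta\rfloor\}$, and
$$\Delta_k^{\rm pc}\asymp\theta\log(er)+\log(ek),\qquad \Delta_k\asymp\Delta_k^{\rm pc}+\theta\min\{\sqrt r,\log(eh)\}.$$
Thus the additional term grows like $\theta\log\theta$ until $\theta$ reaches $\min\{k,e^{\sqrt r}\}$.

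**Power laws.** Let $\lambda_i=i^{-a}$ with $a>0$, and let $d\ge2k\ge6$. Then $h\ge\lfloor k^{\min(a,1)}\rfloor$. With constants that also depend on $a$, we have $\Delta_k^{\rm pc}\asymp1$, whereas
$$\Delta_k\asymp\begin{cases}(\log k)^{1-2a},&a<1/2,\\ \sqrt{\log\log k},&a=1/2,\\ 1,&a>1/2.\end{cases}$$

**Dimension reduction before peeling.** Let $d=2k$ with $k$ large. Take $\lambda_i=1$ for $i\le\log^2k$, $\lambda_i=1/\log k$ for the other $i\le k$, and $\lambda_i=1/k$ for $i>k$. Then $h=k$ and $\Delta_k\asymp\log k$.

The first $k$ components alone have pettiness index at most $\log k$. By Theorem 1, every box with axes in their span removes only $O(\log\log k)$, however it is rotated. Discarding the pettiest components can therefore cost the full order of the factor in Theorem 2.

## VI. Conclusion

For normal vectors, we have found the order of the variance removed by the best PRIM box and the sharp worst-case loss of principal components. The pettiest components, previously used to minimize volume, are also needed to minimize variance.

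The results have limitations. The covariance is assumed known, and the constants depend on $\beta$. The approximation factors refer to the removed variance, which may be a small part of the total, and the gain in Theorem 2 grows slowly. Theorem 4 controls the $k$th root of the volume. We have not identified the exact optimal box or treated other elliptical laws.

## Appendix A. Auxiliary results and main proofs

We first bound the removed variance in terms of the normals of the box (Lemma 5). We then show how orthogonality restricts those normals (Lemma 6), and we analyze the random tilts (Lemma 7). Theorem 1 and Theorem 4 follow from these lemmas.

Scale so that $\lambda_1=1$, work in the eigenbasis, and write $X=\Sigma^{1/2}Z$. Let $\gamma$ be the law of $Z$, and let $\varphi$ denote the standard normal density in any dimension. A box corresponds to the polyhedron $K=\Sigma^{-1/2}\mathsf B$, whose facets have unit normals among $\pm w_1,\dots,\pm w_k$, where
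$$w_i=\Sigma^{1/2}u_i/(u_i'\Sigma u_i)^{1/2}.$$
Write $\mathbf E_K$ for expectation given $Z\in K$, and set
$$b=\mathbf E_KZ,\qquad D=I-\mathrm{Cov}(Z\mid Z\in K),\qquad \ell=\log(1/\beta).$$

We use three standard facts. First, conditioning $Z$ on a convex set increases no directional variance [14], so $0\preceq D\preceq I$. Second, every set $G$ of positive measure satisfies
$$|\mathbf E(Z\mid Z\in G)|^2\le2\log(1/\gamma(G)).\tag{2}$$
Indeed, if $y$ is this conditional mean, then $e^{|y|^2}\le\mathbf E(e^{y'Z}\mid Z\in G)\le e^{|y|^2/2}/\gamma(G)$. Third, for a Lipschitz vector field $V$, the divergence theorem gives
$$\mathbf E_K[\operatorname{div}V(Z)-Z'V(Z)]=\frac1{\gamma(K)}\int_{\partial K}\eta'V\,\varphi,\tag{3}$$
where $\eta$ is the outer unit normal.

The matrix $H=\Sigma-\Sigma_{\mathsf B}=\Sigma^{1/2}D\Sigma^{1/2}$ satisfies $0\preceq H\preceq\Sigma$. Hence $\Delta(\mathsf B)=\mathrm{Tr}(\Sigma D)$, while
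$$\|\Sigma\|_{\rm F}^2-\|\Sigma_{\mathsf B}\|_{\rm F}^2=2\,\mathrm{Tr}(\Sigma H)-\mathrm{Tr}(H^2)$$
lies between $\mathrm{Tr}(\Sigma^2D)$ and $2\,\mathrm{Tr}(\Sigma^2D)$.

To treat both objectives, we study $\mathrm{Tr}(\Omega D)$, where $\Omega$ is $\Sigma$ or $\Sigma^2$. Its eigenvalues satisfy $1=\omega_1\ge\omega_2\ge\cdots$ and $\omega_i\le\lambda_i$. Until the end of the proof of Theorem 1, $A$ and $F$ are formed from the $\omega_i$. In particular, $A\ge1$.

Finally, define $q_j$ by $p(q_j)=\beta^{1/j}$. Truncating a standard normal variable to $[-q_j,q_j]$ removes variance $\delta_j=2q_j\varphi(q_j)/p(q_j)>0$. By Mills' ratio, as $j\to\infty$,
$$q_j^2\sim2\log j,\qquad j\delta_j\sim2\ell\log j.\tag{4}$$
Consequently, $q_j^2\asymp j\delta_j\asymp\log(ej)$ for all $j\ge1$.

**Lemma 5.** *If $\gamma(K)\ge\beta$ and $M\succeq0$, then, for any ordering of the axes,*
$$\mathrm{Tr}(MD)\le C\|M\|_{\rm F},\tag{5}$$
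$$\mathrm{Tr}(MD)\le C\|M\|_{\rm op}+C\max_{i\le k}|Mw_i|\log(ei).\tag{6}$$

Ordered maxima like the one in (6) also occur in the anti-concentration bounds of Deng and Zhang [10].

*Proof.* We have
$$\mathrm{Tr}(MD)=\mathbf E_K[\mathrm{Tr}\,M-Z'MZ]+b'Mb,$$
and $b'Mb\le2\ell\|M\|_{\rm op}$ by (2). Since $\mathrm{Var}(Z'MZ)=2\|M\|_{\rm F}^2$, the Cauchy–Schwarz inequality gives (5).

For (6), apply (3) with $V(z)=Mz$. Let $G$ be a facet with outer normal $\eta=\pm w_i$, lying in the hyperplane $\eta'z=x$. Consider the prism
$$\Pi=\{z+s\eta:\ z\in\operatorname{relint}G,\ s>0\}.$$
The prisms of different facets are disjoint, because $z$ is the point of $K$ nearest to $z+s\eta$.

Put $a=\gamma(\Pi)$, $y=\mathbf E(Z\mid Z\in\Pi)$ and $\psi=\eta'y$. The prism is a product set, so $\psi=\varphi(x)/\mathbf P(Z_1>x)\ge\max(x,0)$ and
$$\int_Gz\,\varphi=a\psi\,\big(y-(\psi-x)\eta\big).$$
Using $\eta'M\eta\ge0$, $\psi\le|y|$ and (2), we obtain
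$$\int_G\eta'Mz\,\varphi\le a\psi\,\eta'My\le|Mw_i|\,a|y|^2\le2|Mw_i|\,a\log(1/a).$$
Now $a\log(1/a)\le2a\log(ei)+(ei)^{-2}$. The masses $a$ sum to at most $1$, and each $i$ has at most two facets. The boundary integral is therefore at most $5\max_i|Mw_i|\log(ei)$. ∎

**Lemma 6.** *Let $M$ be diagonal with $0\preceq M\preceq\Omega$, and order the axes so that $|Mw_1|\ge\dots\ge|Mw_k|$. If $(2h)^4\le n\le k$, then $|Mw_n|\log(en)\le14A$.*

*Proof.* Here $h<k$, so $\mu_{h+1}>1/(h+1)$. Since the $u_i$ are orthonormal, the squared norms of their projections onto any subspace sum to at most its dimension.

Hence at most $2h\le n/2$ axes have more than half of their squared norm in $\mathrm{span}(\bar v_1,\dots,\bar v_h)$. At least $n/2$ of the indices $i\le n$ therefore satisfy
$$u_i'\Sigma u_i\ge\mu_{h+1}/2\ge1/(4h).$$

Let $r=\lceil\sqrt n\,\rceil\le k$, and let $P$ be the projection onto $\mathrm{span}(v_1,\dots,v_r)$. One of these indices has $|Pu_i|^2\le2r/n$. For that index,
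$$|Pw_i|^2\le4h|Pu_i|^2\le16h\,n^{-1/2}\le8n^{-1/4}.$$
Thus $|Mw_n|\le|Mw_i|\le3n^{-1/8}+\omega_r$. To finish, use $n^{-1/8}\log(en)\le4$ and $\omega_r\log(en)\le2\omega_r\log(er)\le2A$. ∎

In the next lemma, $m$ and $n$ are arbitrary integers with $m+n\le d$, and
$$S=\sum_{l\le m}\omega_l,\qquad F^2=\sum_{l\le m}\omega_l^2.$$
We run Steps 2–4 of Algorithm 2, giving the $l$th coordinate of each $g_i$ variance $\omega_l/\lambda_l\le1$. For $\Omega=\Sigma$, these are the steps as stated.

**Lemma 7.** *Fix $\kappa,\sigma>0$, and consider a sequence of problems in which*
$$F\to\infty,\qquad \frac{F\log n}S\to\sigma,\qquad \mu_n\le\frac1{mn^3}.$$
*Let $\xi\sim\mathcal N(0,2\sigma^2)$, $f(w)=\exp(-\kappa e^w)$ and $\vartheta=\mathbf E[\kappa e^\xi f(\xi)]/\mathbf Ef(\xi)$. With probability tending to one over $g=(g_1,\dots,g_n)$, Steps 2–4 define an $n$-box with*
$$\gamma(K)=\mathbf Ef(\xi)+o(1),\qquad \mathrm{Tr}(\Omega D)\ge(2\sigma\vartheta-o(1))F.$$

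*Proof.* Since $S\ge F^2$, we have $n\to\infty$ and $q^2\sim2\log n$.

**The axes.** We have $\mathbf E\sum_i|t_i|^2\le n^2\mu_nm\le1/n$. With probability tending to one, $I_n-(t_i't_j)$ is therefore positive definite. The $u_i$ are then orthonormal, and
$$\frac{u_i'X}{\sqrt{n\mu_i}}=\frac{g_i'X}{\sqrt S}+\zeta_i.$$
Given $g$, the variable $\zeta_i$ is centered normal with variance $\sum_{j\le i}R_{ji}^2\mu_j/(n\mu_i)\le1/n$. Thus $\max_i|\zeta_i|\le n^{-1/4}$ with probability tending to one.

**The average box.** Let $\mathcal E_x$ be the event $\max_i|g_i'X|\le x\sqrt S$. Given $X$, the variables $g_i'X/\sqrt S$ are independent $\mathcal N(0,Q)$, where
$$Q=\frac1S\sum_{l\le m}\omega_lZ_l^2.$$
Put $W=(Q-1)\log n$. Then $\mathbf EW=0$ and $\mathbf EW^2\to2\sigma^2$. Since $\sum_{l\le m}\omega_l^3/F^3\le1/F$, Lyapunov's theorem shows that $W$ converges in law to $\xi$.

By Mills' ratio, uniformly for $|x-q|\le n^{-1/4}$ and for $W$ in a bounded set,
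$$n\big(1-p(x/\sqrt Q)\big)=\kappa e^W+o(1),\qquad\text{so}\qquad \mathbf P(\mathcal E_x\mid X)=f(W)+o(1).$$
Outside an event of vanishing probability, $\{X\in\mathsf B\}$ lies between $\mathcal E_{q-n^{-1/4}}$ and $\mathcal E_{q+n^{-1/4}}$. It therefore differs from $\mathcal E_q$ by an event of vanishing probability.

**Concentration.** Let $\phi$ be continuous with $|\phi|\le1$, and let $\Psi=\mathbf E[\phi(W)1_{\mathcal E_q}\mid g]$. The previous step gives $\mathbf E\Psi\to\mathbf E[\phi(\xi)f(\xi)]$.

Let $\Psi_i$ be the same quantity with the $i$th constraint deleted, so that it does not depend on $g_i$. The variable $Q_i=g_i'\Sigma g_i/S$ has the law of $Q$. Using $1-p(x)\le e^{-x^2/2}$ and $1/Q_i\ge2-Q_i$, we get
$$(\Psi-\Psi_i)^2\le e^{-q^2/Q_i}\le e^{-q^2}e^{q^2(Q_i-1)}.$$
Moreover, $q^2/S\to0$, and $\log\mathbf Ee^{s(Z_1^2-1)}\le2s^2$ for $0\le s\le1/4$. The Efron–Stein inequality [15, Theorem 3.1] now gives
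$$\mathrm{Var}\,\Psi\le\sum_i\mathbf E(\Psi-\Psi_i)^2\le n\,e^{-q^2}e^{2q^4F^2/S^2}=n^{-1+o(1)}.$$
Hence
$$\mathbf E[\phi(W)1_{\{X\in\mathsf B\}}\mid g]\to\mathbf E[\phi(\xi)f(\xi)]\quad\text{in probability}.$$
Since $\mathbf EW^2$ is bounded, truncation extends this to $\phi(w)=w$.

**The two limits.** Taking $\phi=1$ gives the claim about $\gamma(K)$. Since $b=0$ and $D\succeq0$,
$$\mathrm{Tr}(\Omega D)\ge\sum_{l\le m}\omega_lD_{ll}=-\frac S{\log n}\,\mathbf E_KW.$$
Finally, $S/\log n\sim F/\sigma$, and integration by parts gives $-\mathbf E[\xi f(\xi)]=2\sigma^2\,\mathbf E[\kappa e^\xi f(\xi)]$. ∎

### Proof of Theorem 1

**Principal boxes.** Here the $w_i=u_i$ are orthonormal eigenvectors, so they can be ordered with $|\Omega w_i|\le\omega_i$. Then (6) gives $\mathrm{Tr}(\Omega D)\le CA$.

Conversely, for $j\le k$, truncating $Z_1,\dots,Z_j$ to $[-q_j,q_j]$ retains probability $\beta$ and gives
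$$\mathrm{Tr}(\Omega D)\ge j\delta_j\,\omega_j.\tag{7}$$
By (4), the best $j$ gives at least $cA$.

**Upper bound for all boxes.** Write $\Omega=\Omega_0+M$, where $\Omega_0$ consists of the first $m$ diagonal entries. By (5), $\mathrm{Tr}(\Omega_0D)\le CF$. If $m=d$, we are done. Otherwise,
$$\|M\|_{\rm op}\le F/\sqrt m\le\sqrt2\,F/\log(eh).$$
Order the axes as in Lemma 6. For $n<(2h)^4$ we have $\log(en)\le4\log(eh)$, so $|Mw_n|\log(en)\le6F$. Lemma 6 covers the remaining $n$. Hence (6) gives $\mathrm{Tr}(MD)\le C(A+F)$.

**Lower bound for all boxes.** Take $m$ from (1), $n=\lfloor e^{S/(4F)}\rfloor$ and $\kappa=\ell/3$. Note that
$$F\le S/F\le\sqrt m\le\log(eh),\qquad\text{so}\qquad n\le(eh)^{1/4}.$$
Along any sequence of problems with $F\to\infty$, it follows that $h\to\infty$ and $F\log n/S\to1/4$. Eventually $m+n\le h\le k$ and $\mu_n\le\mu_h\le1/h\le1/(mn^3)$. Thus Lemma 7 applies with $\sigma=1/4$. By Jensen's inequality,
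$$\mathbf Ef(\xi)\ge\exp(-\kappa e^{1/16})>\sqrt\beta.$$

The sequence was arbitrary. There are therefore $C_0$ and $c$ such that, whenever $F\ge C_0$, we have $m+n\le k$ and, with probability at least $1/2$, Steps 2–4 give
$$\gamma(K)\ge\sqrt\beta,\qquad \mathrm{Tr}(\Omega D)\ge cF.\tag{8}$$
If instead $F<C_0$, then $F<C_0A$. In both cases, (7) completes the lower bound $c(A+F)$. ∎

From now on, $\Omega=\Sigma$.

### Proof of Theorem 4

**Probability and variance.** In Algorithm 1, $w_i=(v_i+\bar v_i)/\sqrt2$ for $i\le n$ and $w_i=\bar v_i$ otherwise. These vectors are orthonormal, so the constraints are independent and the box has probability at least $\beta$. By (4),
$$\Delta(\mathsf B)\ge\tfrac12n\delta_{2n}\lambda_n\ge c\lambda_n\log(en)\ge cA/2.$$
If $F<C_0A$, this is a constant fraction of $\Delta_k$ by Theorem 1.

If $F\ge C_0A$, then (8) applies to Algorithm 2. Since $m\le k\le d-k$, Step 5 involves only coordinates unused in Steps 2–4. It retains probability at least $\sqrt\beta$ and does not decrease the removed variance. Thus the box has probability at least $\beta$ and removes at least $cF$, again a constant fraction of $\Delta_k$.

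**The smallest volume.** The pettiest components are optimal here (compare [13]). We include a proof for the joint probability constraint.

Let $s_i^2$ be the conditional variance of $u_i'X$ given $u_1'X,\dots,u_{i-1}'X$. Successive conditioning gives
$$\beta\le\prod_{i\le k}p\big(|\mathsf T_i|/(2s_i)\big).$$
The function $\log p(x)$ is concave in $\log x$, because its derivative with respect to $\log x$ is the decreasing function $1/\int_0^1e^{x^2(1-s^2)/2}\,ds$. Hence the geometric mean of the ratios $|\mathsf T_i|/(2s_i)$ is at least $q_k$. By eigenvalue interlacing, $\prod_is_i^2=\det(u_i'\Sigma u_j)\ge\prod_{i\le k}\mu_i$. Therefore
$$V_k=\prod_{i\le k}2q_k\sqrt{\mu_i},$$
with equality for the pettiest components.

**The volume of the tilted boxes.** Both algorithms have $n\le2\sqrt k$. For $i>n$, the $i$th side is $2q_{2k}\sqrt{\mu_i}$. For $i\le n$, it is at most $2q_{2n}\sqrt{2\mu_i}$ in Algorithm 1 and equals $2q\sqrt{n\mu_i}$ in Algorithm 2. Either quantity is at most $Ck\cdot2q_k\sqrt{\mu_i}$. Thus
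$$\big(\mathrm{Vol}(\mathsf B)/V_k\big)^{1/k}\le(Ck)^{2/\sqrt k}\,q_{2k}/q_k.$$
Now $1-p(q_{2k})\ge\frac12(1-p(q_k))$, while $1-p(x+y)\le e^{-xy}(1-p(x))$ for $x,y\ge0$. Hence $q_{2k}/q_k\le1+(\log2)/q_k^2$, and (4) finishes the proof. ∎

### Proof of Proposition 3

For $j=0,\dots,3$, put $\theta_j=j\pi/4$ and
$$u_j=2^{-1/2}(\cos\theta_j,\sin\theta_j,\cos3\theta_j,\sin3\theta_j,0,\dots,0)'.$$
These axes are orthonormal, since $u_i'u_j=\cos(\theta_i-\theta_j)\cos\big(2(\theta_i-\theta_j)\big)$.

Let $p(q)=1-\alpha$, and let $Z$ be standard normal in the plane. As $\varepsilon\to0$, the total variance preserved by the leading components tends to the mean of $|Z|^2$ on the square $[-q,q]^2$, which is at most $2q^2/3$. For the axes $u_j$, it tends to the mean of $|Z|^2$ on the regular octagon of inradius $q$ obtained by cutting off the corners of that square. The corners have positive probability and lie in $\{|z|^2>q^2\}$, so removing them strictly lowers the mean. ∎

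## Appendix B. The worst-case ratio

Theorem 1 already gives the order $\log k/\log\log k$. For the constant $1/2$, we need the $O(\log k)$ bound of [5] with its exact dependence on $\beta$. The proof uses the Jacobian of a projection onto a polyhedron, as in [16], and a monotone change of variables, as in [17].

**Lemma 8.** *As $k\to\infty$, uniformly over $d$, $\Sigma$ and all $k$-boxes of probability at least $\beta$,*
$$\mathrm{Tr}\,D\le(2\ell+o(1))\log k.$$

*Proof.* Fix $\rho>1$ and $s_0>0$, and put $L=2\log k$. Error terms depend only on $k,\beta,\rho,s_0$. Integrals in $s$ run over $[0,s_0]$, and a dot denotes $\partial/\partial s$.

Let $\pi_s$ be the nearest-point map onto $K_s=b+(1-s/L)(K-b)$, and let $\nu_s(z)=z-\pi_s(z)$. The field $\nu_s$ is monotone and 1-Lipschitz in $z$. It is locally Lipschitz in $(s,z)$ because the sets $K_s$ are homothetic.

Off finitely many hyperplanes, $\pi_s$ is locally the projection onto the affine hull of a face. There
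$$\nu_s(z)=P_s(z-b)-(1-s/L)x,$$
where $P_s=\nabla\nu_s$ is the orthogonal projection onto the span of some of the $w_i$, and both $P_s$ and the vector $x$ are locally constant in $(s,z)$. Thus $\dot\nu_s=P_s(\pi_s-b)/(L-s)$. Since $P_s\nu_s=\nu_s$ and $\nu_s'(\pi_s-b)\ge0$,
$$|\dot\nu_s|\le|P_s(z-b)|/(L-s_0).\tag{9}$$
Define $N(s)=\mathbf E_K\mathrm{Tr}\,P_s$ and $J(s)=\mathbf E_K[Z'\nu_s]$. Note that $\nu_0=0$ on $K$, so $J(0)=0$.

**Counting faces.** For each linearly independent subset $\mathcal I$ of $\{w_1,\dots,w_k\}$, let $P_{\mathcal I}$ be the projection onto its span. With $1-2\theta=1/\log k$, put
$$G=\sum_{\mathcal I}\big(k\sqrt{\log k}\big)^{-|\mathcal I|}e^{\theta|P_{\mathcal I}Z|^2}.$$
Then $\mathbf EG\le(1+1/k)^k\le e$, so $\mathbf E_K\log G\le1+\ell$. Keeping only one term with $P_{\mathcal I}=P_s$ gives
$$\mathbf E_K|P_sZ|^2\le(1+o(1))\,L\,N(s)+O(1).$$
The vector $\dot\nu_s$ lies in the range of $P_s$, and $|b|^2\le2\ell$. Together with (9), this yields, for almost every $s$,
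$$\dot J\le(1+o(1))N+o(1),\qquad \mathbf E_K|\dot\nu_s|^2\le o(1)(N+1).\tag{10}$$

**The boundary.** On $\partial K$ we have $\eta'\nu_s\ge(s/L)\,\eta'(z-b)$. Applying (3) to the fields $\nu_s$ and $z-b$ gives
$$N(s)-J(s)\ge s\,\mathrm{Tr}\,D/L.$$
Put $y(s)=e^{-\rho s}/\rho$. Integrate against the measure that gives mass $y(s)$ to each interval $[s,s_0]$. The result is
$$\int y\,(\rho N-\dot J)\,ds+y(s_0)N(s_0)\ge\frac{\mathrm{Tr}\,D}L\int y\,ds.\tag{11}$$

**A change of variables.** Put $Y=y/(1-y)$, so that $-\dot Y=\rho Y(1+Y)$. Let $\tau$ be the measure with $\tau[s,s_0]=Y(s)$, and define
$$U(z)=z+\int\nu_s(z)\,\tau(ds).$$
This map is Lipschitz and strictly monotone, hence injective. On $K$ we have $U(z)-z=\int Y\dot\nu_s\,ds$. By the area formula,
$$1\ge\gamma(U(K))=\gamma(K)\,\mathbf E_K\Big[\det\nabla U\;e^{-Z'(U-Z)-|U-Z|^2/2}\Big].$$
Jensen's inequality and (10) give
$$\ell\ge\mathbf E_K\log\det\nabla U-\int Y\dot J\,ds-o(1)\int(N+1)\,ds.\tag{12}$$

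To bound the determinant, let $H_s=I+\int_{[s,s_0]}P_r\,\tau(dr)$. Then $H_0=\nabla U$ almost everywhere, and $H_s\preceq(1+Y(s))I$. Therefore
$$-\frac{d}{ds}\log\det H_s=-\dot Y\,\mathrm{Tr}(H_s^{-1}P_s)\ge\rho Y\,\mathrm{Tr}\,P_s.$$
Also, $\log\det H_{s_0}=\log(1+Y(s_0))\,\mathrm{Tr}\,P_{s_0}\ge y(s_0)\,\mathrm{Tr}\,P_{s_0}$. Insert these two bounds in (12) and subtract (11):
$$\ell-\frac{\mathrm{Tr}\,D}L\int y\,ds\ \ge\ \int(Y-y)(\rho N-\dot J)\,ds-o(1)\int(N+1)\,ds.$$
The function $Y-y$ lies between two positive constants, and $\rho>1$. By (10), the right side is at least $-o(1)$. Since $\int y\,ds=(1-e^{-\rho s_0})/\rho^2$, the lemma follows on letting $k\to\infty$, then $s_0\to\infty$ and $\rho\downarrow1$. ∎

### Proof of Theorem 2

**Upper bound.** Let $r=\lceil\log^2k/\log\log k\rceil$, which is at most $k$ for large $k$. By (7) and (4),
$$\lambda_i\le\frac{C\Delta_k^{\rm pc}}{\log(ei)}\quad(i\le k),\qquad \lambda_r\le\frac{(1+o(1))\Delta_k^{\rm pc}}{2\ell\log r}.$$
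Let $\Sigma_0$ consist of the first $r$ diagonal entries of $\Sigma$, so that $\Sigma\preceq\Sigma_0+\lambda_rI$. Since $D\succeq0$, (5) and Lemma 8 give
$$\Delta(\mathsf B)\le C\|\Sigma_0\|_{\rm F}+\lambda_r\mathrm{Tr}\,D\le\frac{C\sqrt r+(1+o(1))\log k}{\log r}\,\Delta_k^{\rm pc}.$$
Here $\sqrt r=o(\log k)$ and $\log r\sim2\log\log k$, as required.

**Lower bound.** Fix $0<\kappa<\ell$, and take $\sigma$ small enough that $\mathbf Ef(\xi)>\beta$ in Lemma 7. Let $m=\lceil\sigma^{-2}\log^2k\rceil$. Let $\Sigma$ have $m$ eigenvalues equal to $1$ and $k$ eigenvalues equal to $1/(mk^3)$. Lemma 7, with $n=k$, $S=m$ and $F=\sqrt m$, gives
$$\Delta_k\ge(2\vartheta-o(1))\log k.$$
A principal box is the product of a box in each of the two eigenspaces, and the leading one has at most $m$ axes. By Lemma 8,
$$\Delta_k^{\rm pc}\le(2\ell+o(1))\log m+\frac1{mk^2}=(4\ell+o(1))\log\log k.$$
Finally, $\vartheta\to\kappa$ as $\sigma\downarrow0$, and we let $\kappa\uparrow\ell$. ∎
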